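# Single-item lot-sizing with integer batches and linear costs: two capacities are polynomial, three are NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-item lot-sizing set without backlogging in which deliveries are made by integer numbers of vehicles, whose capacities take $k$ values. With one period this is the integer single node flow set, studied for $k=2$ by Agra and Constantino (2016).

For two arbitrary capacities and any number of periods, we construct in polynomial time an extended formulation of the convex hull. Linear optimization remains polynomial when time-dependent bounds on the vehicles and on the stocks are added.

With three capacities, given as part of the input, every 0–1 knapsack polytope is an affine image of a face of such a convex hull. Hence linear optimization is weakly NP-hard, and there is in general no linear formulation of polynomial size.

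*Keywords:* Mixed integer programming; Lot-sizing; Extended formulations; Single node flow set; Computational complexity

## 1. Introduction

Elementary mixed integer sets are studied mainly because they appear inside larger planning models. A basic question is how far their tractability extends to those models. We consider this question for a sequence of integer single node flow sets linked by stock.

There are $T$ periods with nonnegative integer demands $d_t$. We write $D_t=d_1+\dots+d_t$ and assume $D=D_T\ge1$. Each arc $j\in N$ enters a period $\tau(j)$ and carries a flow $x_j$ on $y_j$ vehicles (or batches) of capacity $w_j\in\{a_1,\dots,a_k\}$. The *integer lot-sizing set* is

$$\mathcal X=\Big\{(y,x)\in\mathbb Z_+^{N}\times\mathbb R^{N}:\ \sum_{\tau(j)\le t}x_j\ge D_t\ \ (t<T),\quad \sum_{j\in N}x_j=D,\quad 0\le x_j\le w_jy_j\ \ (j\in N)\Big\}.$$

The capacities are positive integers, and an arc with capacity $a_\kappa$ has *type* $\kappa$. All data, including the capacities, are encoded in binary. The stock $s_t=\sum_{\tau(j)\le t}x_j-D_t$ is affine in $x$, so linear objectives cover time-dependent vehicle, production and holding costs.

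For a single period, two capacities are well understood. Hirschberg and Wong (1976) solved the two-variable integer knapsack problem by means of the Euclidean algorithm. Agra and Constantino (2006) described the convex hull of the flow set with two arcs. Agra and Constantino (2016) extended that description to any number of arcs and used the resulting inequalities as cuts in inventory distribution and production planning models.

For several periods, the classical results concern one capacity. Florian and Klein (1971) solved the case with binary $y$. Pochet and Wolsey (1993) gave an algorithm and a compact formulation for integer $y$, and Van Vyve (2007) allowed time-dependent bounds on $y$.

With binary $y$, any fixed number of capacities can be handled in polynomial time (Kulkarni & Bansal, 2023). The reason is that only polynomially many stock levels need to be considered, a principle developed further by Mehiri, Absi and Suzanne (2026). With integer $y$ and several capacities, Jaruphongsa, Çetinkaya and Lee (2005) gave polynomial algorithms for special cases. Akbalik and Rapine (2018) obtained hardness and approximation results when the number of capacities is part of the input. Valid inequalities were derived by Sanjeevi and Kianfar (2012) and Bansal (2019). To our knowledge, the complexity of linear optimization over $\mathcal X$ was not known for any fixed $k\ge2$.

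We settle it for every $k$.

* For $k=2$, an extended formulation of $conv(\mathcal X)$ can be constructed in polynomial time (Theorem 3.4). No divisibility is assumed.
* For $k=2$, linear optimization is polynomial even with integer bounds on each $y_j$ and each $s_t$ (Theorem 4.3).
* For $k=3$, and hence for every $k\ge3$, linear optimization is NP-hard, and extended formulations may need $2^{\Omega(\sqrt T)}$ inequalities (Theorem 5.2).

The difficulty is that each period passes a rounding surplus to the next. Already with two capacities this surplus can take exponentially many values on a single face, as the first periods of the construction in Section 5 show. With two capacities the surplus can nevertheless be processed one scale at a time. A third capacity can test its residue, and this encodes a knapsack constraint.

In Section 2 we replace the integer variables of one period by binary choices obtained from the Euclidean algorithm. In Section 3 we link the periods and derive the extended formulation. Section 4 treats the model with bounds by a separate argument. Section 5 deals with three capacities and gives a consequence for scheduling.

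## 2. Euclidean bundles for two capacities

In Sections 2–4 we have $k=2$ and $a_1\le a_2$. The *volume* of $v\in\mathbb Z^2$ is $av=a_1v_1+a_2v_2$.

First we recall the Euclidean algorithm. Start with $r_0=a_2$, $r_1=a_1$, $(p_0,q_0)=(0,1)$ and $(p_1,q_1)=(1,0)$. For $i=1,\dots,m$ let

$$b_i=\lfloor r_{i-1}/r_i\rfloor,\qquad r_{i+1}=r_{i-1}-b_ir_i,\qquad (p_{i+1},q_{i+1})=(p_{i-1},q_{i-1})+b_i(p_i,q_i),$$

ending with $r_m=\gamma=\gcd(a_1,a_2)$ and $r_{m+1}=0$. By induction, consecutive vectors $(p_i,q_i)$ form a basis of $\mathbb Z^2$, and

$$a_1p_i-a_2q_i=(-1)^{i+1}r_i. \tag{2.1}$$

We need the classical best approximation property: for $1\le i\le m$,

$$(p,q)\in\mathbb Z^2\setminus\{0\},\quad |p|<p_i\quad\Longrightarrow\quad |a_1p-a_2q|\ge r_{i-1}. \tag{2.2}$$

Indeed, write $(p,q)=\alpha(p_{i-1},q_{i-1})+\beta(p_i,q_i)$. The bound on $p$ forces $\alpha\ne0$ and $\alpha\beta\le0$, so $|a_1p-a_2q|=|\alpha|r_{i-1}+|\beta|r_i$.

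Set $b_0=1$ and $b_{m+1}=D$. A *bundle* is a pair of integers $(i,h)$ with $0\le i\le m+1$ and $1\le 2^h\le b_i$. Its two *options* are the vectors

$$(2^hp_i,\,0)\qquad\text{and}\qquad(0,\,2^hq_i).$$

Its *size* is the larger of their volumes. Its *gap* is the difference $2^hr_i$ of their volumes. There are $O(\log(2a_2D))$ bundles, and they have the following properties.

(a) For each $z\in[\gamma,a_2]$, some bundle has its gap in $(z/2,z]$.

(b) For each $z\in[a_2,D]$, some bundle with $i\ge2$ has its size in $(z/2,z]$.

For (a), the positive gaps run from $\gamma$ to $a_2$ with consecutive ratios at most 2, because $r_{i-1}<(b_i+1)r_i$. For (b), the sizes run from $a_2$ to more than $D/2$ with consecutive ratios at most 2, because $(p_{i+1},q_{i+1})\le(b_i+1)(p_i,q_i)$ for $i\ge2$.

Next we show that one list of bundles represents all ways of approximately covering a given demand.

**Proposition 2.1.** *For an integer $0\le d\le D$ one can compute in polynomial time a list of bundles, with at most 20 copies of each, that has the following property. Every $v\in\mathbb Z^2_+$ with $|av-d|\le2a_2$ is obtained by choosing one option from each member of the list and adding them.*

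**Proof.** Start with $e=d-2a_2$. While $e\ge2a_2$, append a bundle with $i\ge2$ of largest size not exceeding $e/2$, and subtract its size from $e$. By (b), a bundle of size $z$ is chosen only when $2z\le e<4z$, hence at most twice. Finally, append 20 copies of every bundle with $i\le1$.

Given $v$, follow the loop, maintaining $v\ge0$ and $av\ge e$. When a bundle of size $z$ is chosen we have $av\ge2z$, so $a_1v_1\ge z$ or $a_2v_2\ge z$. Thus one of its options can be subtracted from $v$, and both conditions persist.

Each step increases $av-e$ by at most the gap of the bundle. The gaps used add up to at most

$$2\sum_{i=2}^m2b_ir_i=4\sum_{i=2}^m(r_{i-1}-r_{i+1})\le4(r_1+r_2)\le4a_2 .$$

Initially $av-e\le4a_2$, and at the end $e<2a_2$. So the remaining vector satisfies $av<10a_2$, which gives $v_2<10$ and $v_1<10(b_1+1)\le20b_1$. The copies of bundle $(0,0)$ represent $v_2$, and the copies of the bundles $(1,h)$ represent $v_1$. □

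The gaps also represent the load of a partly filled vehicle.

**Proposition 2.2.** *For a multiple $c$ of $\gamma$ with $0\le c\le a_2$, one can compute in polynomial time a list of gaps, each used at most twice, whose set of subset sums is $\{0,\gamma,2\gamma,\dots,c\}$.*

**Proof.** If $c>0$, take the largest gap $\lambda\le(c+\gamma)/2$. Since $c-\lambda\ge\lambda-\gamma\ge 0$,

$$\{0,\gamma,\dots,c\}=\{0,\lambda\}+\{0,\gamma,\dots,c-\lambda\}.$$

Continue with $c-\lambda$. By (a), $\lambda$ is chosen only when $2\lambda\le c+\gamma<4\lambda$, hence at most twice. □

Finally we consider sums of gaps. A list of nonnegative integers is *$K$-sparse* if, for every $\theta>0$, every interval $[z,z+\theta)$ contains at most $K$ distinct subset sums of the members that are at least $\theta$. The next result is related to the fact that addition in Ostrowski numeration needs only bounded carries (see Hieronymi & Terry, 2018).

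**Proposition 2.3.** *A list in which each bundle contributes at most $M\ge1$ copies of its gap is $8M(2M+1)$-sparse.*

**Proof.** We may assume that some gap is at least $\theta$. Let $i$ be the largest first index of a bundle with such a gap, and let $\lambda$ be the smallest such gap with first index $i$. A subset sum of members that are at least $\theta$ has the form $A+B$. Here $B$ is a multiple of $\lambda$ with $0\le B\le2Mb_ir_i$, and

$$A=\sum_{j<i}n_jr_j,\qquad n_j\in\mathbb Z,\quad 0\le n_j\le2Mb_j .$$

Since $\lambda\ge\theta$, each value of $A$ gives at most one sum in $[z,z+\theta)$. So it suffices to count the values of $A$. If $i=0$ then $A=0$.

Let $i\ge1$. As $\theta\le\lambda\le b_ir_i\le r_{i-1}$, the relevant values of $A$ lie in $[z-2Mr_{i-1},\,z+r_{i-1})$. By (2.1), $A=a_1p-a_2q$ for integers $p,q$ with

$$|p|\le2M\sum_{j=1}^{i-1}b_jp_j=2M(p_i+p_{i-1}-1)<4Mp_i .$$

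Divide the range of $A$ into $2M+1$ half-open intervals of length $r_{i-1}$, and the range of $p$ into $8M$ half-open intervals of length $p_i$. By (2.2), each pair of intervals accounts for at most one value of $A$. □

**Example 2.4.** Take $a_1=21$, $a_2=76$ and $d=D=1154$, the data of Example 2.6 in Agra and Constantino (2016). In Proposition 2.1, $e$ takes the values $1002, 622, 391, 239, 155, 79$, and the loop chooses the following bundles.

| $(p_i,q_i)$ | $(18,5)$ | $(11,3)$ | $(7,2)$ | $(4,1)$ | $(3,1)$ |
|---|---|---|---|---|---|
| size | 380 | 231 | 152 | 84 | 76 |
| gap | 2 | 3 | 5 | 8 | 13 |

The forms $q_iy_1+p_iy_2$ are the left-hand sides of the five nontrivial facets of $conv\{y\in\mathbb Z_+^2:21y_1+76y_2\le1154\}$ listed there.

## 3. An extended formulation for the integer lot-sizing set with two capacities

A *recursion* is a sequence of finite sets $F_1,\dots,F_m$ in a common space. Each set is given as a union of *terms*, and each term is the Minkowski sum of a constant vector and at most two earlier sets. The recursion *generates* $F_m$. Empty sets, and the terms that use them, can be detected and removed in one pass.

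The following is the dynamic programming formulation of Martin, Rardin and Campbell (1990).

**Proposition 3.1.** *Suppose all $F_i$ are nonempty. Let $c_\omega$ be the constant of term $\omega$, and let $n_{\omega i}$ be the number of occurrences of $F_i$ in that term. Then $conv(F_m)$ is the set of points $\sum_\omega c_\omega\phi_\omega$ with $\phi\ge0$ and*

$$\sum_{\omega\text{ term of }F_i}\phi_\omega-\sum_\omega n_{\omega i}\phi_\omega=\begin{cases}1,&i=m,\\0,&i<m.\end{cases}$$

**Proof.** For a point of $F_m$, let $\phi_\omega$ count the uses of $\omega$ in a derivation of the point. This gives one inclusion. Conversely, let $f$ be linear and let $\pi_i$ be its minimum on $F_i$. Every term $\omega$ of $F_i$ satisfies $\pi_i\le f(c_\omega)+\sum_{i'}n_{\omega i'}\pi_{i'}$. Multiplying by $\phi_\omega$ and adding gives $\pi_m\le f(\sum_\omega c_\omega\phi_\omega)$. □

Next we consider nested knapsack constraints with sparse weights. Items $e=1,\dots,n$ have periods $t(e)\in\{1,\dots,T\}$ and weights $\lambda_e\in\mathbb Z_+$. For integers $B_1,\dots,B_T$ let

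$$\mathcal Z=\Big\{z\in\{0,1\}^n:\ \sum_{t(e)\le t}\lambda_ez_e\ge B_t\ \ (t<T),\quad\sum_e\lambda_ez_e=B_T\Big\}.$$

**Proposition 3.2.** *Suppose the weights are $K$-sparse, and let $O_e^0,O_e^1$ be explicitly given finite sets of vectors. A recursion generating $\bigcup_{z\in\mathcal Z}\sum_eO_e^{z_e}$ can be constructed in time polynomial in $K$ and the input length.*

**Proof.** It suffices to build $\mathcal Z$ from the one-coordinate sets $\{z_e=0\}$ and $\{z_e=1\}$ by unions and Cartesian products. We can then replace these sets by $O_e^0$ and $O_e^1$, and products by Minkowski sums. Items of weight zero are unconstrained, so we assume that all weights are positive.

An item has *class* $m$ if $2^m\le\lambda_e<2^{m+1}$. Subset sums of class $m$ are smaller than $n2^{m+1}$, so there are at most $2nK$ of them. Let $G_m(l,r,\delta)$ be the set of 0–1 vectors on the items of class $m$ in periods $l+1,\dots,r$ that have total weight $\delta$. These sets are built by the usual subset sum recursion, adding one item at a time.

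Put $B_0=0$. Let $A_m(t)$ be the set of subset sums $\alpha$ of items of class at least $m$ and period at most $t$ such that

$$|\alpha-B_t|\le n2^{m+1}.$$

Sparsity gives $|A_m(t)|\le(4n+1)K$. Each member of $A_m(t)$ is a member of $A_{m+1}(t)$ plus a subset sum of class $m$. Hence these sets can be computed for decreasing $m$, starting from the first $\bar m$ such that $2^{\bar m}$ exceeds all weights.

For $l<r$, $\alpha\in A_m(l)$ and $\beta\in A_m(r)$, consider the 0–1 vectors on the items of class at least $m$ in periods $l+1,\dots,r$. Let $F_m(l,r,\alpha,\beta)$ consist of those whose running sums

$$H_t=\alpha+\sum_{l<t(e)\le t}\lambda_ez_e$$

satisfy $H_t\ge B_t$ for $l<t<r$, and $H_r=\beta$. Then $\mathcal Z=F_0(0,T,0,B_T)$ if $B_T\in A_0(T)$, and $\mathcal Z$ is empty otherwise. The sets $F_{\bar m}$ involve no items and are evaluated directly. For $m<\bar m$ we claim that $F_m(l,r,\alpha,\beta)$ is the union of the sets

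$$F_m(l,t,\alpha,\xi)\times F_m(t,r,\xi,\beta),\qquad l<t<r,\quad \xi\in A_m(t),\quad\xi\ge B_t, \tag{3.1}$$

and the sets

$$F_{m+1}(l,r,\alpha',\beta')\times G_m\big(l,r,(\beta-\alpha)-(\beta'-\alpha')\big), \tag{3.2}$$

where $\alpha'\in A_{m+1}(l)$, $\alpha'\le\alpha$ and $\beta'\in A_{m+1}(r)$.

Each of these sets is contained in $F_m(l,r,\alpha,\beta)$. For (3.2), this holds because replacing $\alpha'$ by $\alpha$ and adding items of class $m$ cannot decrease a running sum.

Conversely, take $z\in F_m(l,r,\alpha,\beta)$ and fix a subset of items realizing $\alpha$. If $H_t\in A_m(t)$ for some $l<t<r$, then $z$ lies in a set (3.1). Otherwise $H_t>B_t+n2^{m+1}$ for all such $t$. Delete the items of class $m$ from $z$ and from the subset realizing $\alpha$. Every running sum decreases by less than $n2^{m+1}$. So the intermediate sums remain at least $B_t$, and the end values become some $\alpha'\in A_{m+1}(l)$ and $\beta'\in A_{m+1}(r)$ with $\alpha'\le\alpha$. Thus $z$ lies in a set (3.2).

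The numbers of sets and terms are polynomial in $T$, $n$, $K$ and $\bar m$. □

Now we return to $\mathcal X$. An *$(l,r)$-plan* is an integer vector $(y,x)$ with $0\le x_j\le w_jy_j$ that uses only arcs of periods $l+1,\dots,r$ and meets the demands of these periods with zero initial and final stock. It is *simple with exceptional arc $j$* if $x_i=w_iy_i$ for $i\ne j$, and

$$y_j\ge1,\qquad x_j=w_j(y_j-1)+\rho,\qquad0\le\rho\le w_j .$$

In words, one exceptional vehicle carries $\rho$, and all other vehicles are full.

**Proposition 3.3.** *For $l<\tau(j)\le r$, one can construct in polynomial time a recursion generating a set of $(l,r)$-plans whose convex hull contains every simple $(l,r)$-plan with exceptional arc $j$.*

**Proof.** We create two kinds of items.

For each period $t\in\{l+1,\dots,r\}$, apply Proposition 2.1 to $d_t$. Each member of the list becomes an item of period $t$, with its gap as weight. The value $z_e=1$ selects the option of larger volume, with ties broken arbitrarily. Suppose the option selected by $z_e$ consists of $P$ vehicles of type $\kappa$. Then $O_e^{z_e}$ consists of the vectors that put $P$ full vehicles on a single arc of type $\kappa$ with period in $\{l+1,\dots,t\}$. If $P=0$ we take $O_e^{z_e}=\{0\}$.

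Let $\rho_0$ be the remainder of $D_r-D_l$ modulo $\gamma$. In a simple plan, $\rho-\rho_0\in\{0,\gamma,\dots,c\}$, where $c=\gamma\lfloor(w_j-\rho_0)/\gamma\rfloor$. Apply Proposition 2.2 to $c$. Each gap $\lambda$ in that list becomes an item of period $\tau(j)$ and weight $\lambda$. For this item $O_e^0=\{0\}$, and $O_e^1$ contains only the vector that adds $\lambda$ to $x_j$.

A vector $z$ determines the sum $v^t\in\mathbb Z_+^2$ of the options of each period $t$, and a load $\rho$. Choose the $B_t$ so that the constraints of $\mathcal Z$ read

$$\sum_{l<t'\le t}av^{t'}+\rho\,\mathbf 1_{\tau(j)\le t}\ \ge\ D_t-D_l\qquad(l<t\le r), \tag{3.3}$$

with equality for $t=r$. Proposition 2.3 applies with $M=20T+2$, so Proposition 3.2 gives a recursion in polynomial time. To its last set we add the constant vector with $y_j=1$ and $x_j=\rho_0$. By (3.3), every generated vector is an $(l,r)$-plan, since the vehicles counted in $v^t$ arrive no later than $t$.

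Now take a simple plan with exceptional arc $j$. Order its vehicles by period and consume the units in that order. Charge each non-exceptional vehicle to the period that consumes its first unit, and let $v^t$ count the vehicles charged to $t$. These vehicles arrive no later than $t$.

The vehicles charged to $t$ carry fewer than $a_2$ units for later periods. The units of period $t$ that they do not carry lie on the exceptional vehicle or on a single vehicle charged to an earlier period. Hence $|av^t-d_t|\le2a_2$. Moreover, (3.3) holds: each unit consumed by period $t$ lies on a vehicle charged to a period up to $t$, or on the exceptional vehicle, which must then have arrived. So the $v^t$ and $\rho$ come from some $z\in\mathcal Z$.

Distribute the vehicles charged to $t$ among the selected options of period $t$. The $P$ vehicles of one option may use different arcs. Their contribution is the average of the $P$ vectors that put all of them on the arc of one of them, so it lies in $conv(O_e^{z_e})$. Taking convex hulls commutes with Minkowski sums, and the result follows. □

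**Theorem 3.4.** *For $k=2$, a linear system whose solution set projects onto $conv(\mathcal X)$ can be constructed in time polynomial in $T$, $|N|$, $\log a_2$ and $\log D$.*

**Proof.** Let $R_{lr}$ be the union over $j$ of the sets of Proposition 3.3, together with the zero vector if $D_l=D_r$. Put $E_0=\{0\}$ and $E_r=\bigcup_{l<r}(E_l+R_{lr})$. By Proposition 3.1 it suffices to prove

$$conv(\mathcal X)=conv(E_T)+\{(y,0):y\ge0\}.$$

The inclusion $\supseteq$ holds because $E_T\subseteq\mathcal X$ and empty vehicles can always be added.

For the other inclusion take $(y,x)\in\mathcal X$. With $y$ fixed, the feasible vectors $x$ form a network flow polytope, so we may assume that $x$ is one of its vertices. Then $x$ is integer. Between consecutive zero stocks at most one arc satisfies $0<x_j<w_jy_j$, since otherwise flow could be moved in both directions between two such arcs. After each $y_j$ is lowered to $\lceil x_j/w_j\rceil$, the point is a sum of simple or zero plans on consecutive intervals. It therefore lies in $conv(E_T)$. □

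## 4. Optimization with two capacities and bounds on vehicles and stocks

Bounds on $y$ make the periods compete for vehicles, so the bundles can no longer be chosen independently. We use instead the theorem of Lenstra (1983), which states that integer programs with a fixed number of variables are solvable in polynomial time.

First we solve the following problem, in which $j$ is a given index:

$$\begin{aligned}\min\ &\sum_{i=1}^nc_iy_i\\ \text{s.t. }&S_t=S_{t-1}+w_ty_t+\rho\,\mathbf 1_{t=j}&&(1\le t\le n),\\&L_t\le S_t\le U_t&&(0\le t\le n),\\&0\le y\le u,\qquad0\le\rho\le A.\end{aligned}\tag{4.1}$$

All data and variables are integer, $w_i\in\{a_1,a_2\}$, $L_0=U_0$ and $L_n=U_n$. Thus $S$ and $\rho$ are affine functions of $y$.

Replace $c_i$ by $W^nc_i+W^{i-1}$, where $W=2+\max_iu_i$. This only breaks ties, and it gives distinct costs to distinct integer vectors $0\le y\le u$. For the analysis we assume that (4.1) is feasible, and denote its unique optimum by $(y^*,S^*,\rho^*)$.

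The *slack* of a value $v$ with bounds $L,U$ is $1+\min\{v-L,U-v\}$. An integer satisfies its bounds exactly when its slack is positive. Let $\delta_t$ be the slack of $S_t^*$, and $\eta_i$ the slack of $y_i^*$. A pair $l<r$ is a *block* if

$$\max\{\delta_l,\delta_r\}\le\delta_t\qquad\text{for all }l<t<r .$$

We call these indices $t$ *inner*. The pair $(0,n)$ is a block. A block with $r\ge l+2$ splits into two blocks at an inner index of least slack.

Fix a block with $r\ge l+2$. Let $I=\{l+1,\dots,r\}$, and let $\sigma$ be the power of two with $\sigma\le\min_{l<t<r}\delta_t<2\sigma$. Below, to *guess* a quantity means to enumerate polynomially many candidates, one of which is correct.

We guess $\sigma$. Each of $S_l^*,S_r^*$ is within $2\sigma$ of one of its bounds. So we can guess integers $\hat S_l,\hat S_r$ that approximate them with error less than $\sigma/8$. The block is *loose* if $j\in I$ and the slack of $\rho^*$ is at least $\sigma$. If $j\in I$ and the block is not loose, we guess an approximation $\hat\rho$ of $\rho^*$ in the same way. If $j\notin I$, all references to $\rho$ below are omitted.

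The *totals* of a vector in $\mathbb Z^I$ are the sums of its entries of type 1 and of type 2. Let $\Delta\in\mathbb Z^2$ be the totals of $y_I^*$. The next result shows that a small error in $\Delta$ can be absorbed by two arcs.

**Proposition 4.1.** *Suppose the block is not loose. From the guessed values one can compute in polynomial time finite sets $\mathcal A_1,\mathcal A_2\subset\mathbb Q$ with the following property. Let $g\in\mathbb Z^2$ satisfy*

$$|ag|\le\sigma/8,\qquad32(n+1)|g_\kappa|\le dist(\Delta_\kappa,\mathcal A_\kappa)\quad(\kappa=1,2). \tag{4.2}$$

*Then some $h\in\mathbb Z^I$ with totals $g$ and at most two nonzero entries satisfies*

$$8|h_i|\le\eta_i\quad(i\in I),\qquad8\Big|\sum_{l<i\le t}w_ih_i\Big|\le\delta_t\quad(l<t<r). \tag{4.3}$$

**Proof.** We put two families of numbers in $\mathcal A_\kappa$. The first consists of the sums of $u_i$ over the $m$ cheapest indices of type $\kappa$ in $I$, for $m=0,1,\dots$

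For the second, consider the continuous flow problem with constraints

$$S_t=S_{t-1}+x_t+\rho\,\mathbf 1_{t=j},\quad0\le x_t\le w_tu_t\quad(t\in I),\qquad L_t\le S_t\le U_t\quad(l<t<r),$$

in which $S_l$, $S_r$ and $\rho$ must lie within $\sigma$ of their guessed values. The optimum of (4.1) gives a feasible flow, with $x_i^*=w_iy_i^*$.

For real $\mu,\lambda$ let $c_i'=c_i$ if $i$ has type 1, and $c_i'=\mu c_i+\lambda$ if $i$ has type 2. The weak ordering of the $c_i'$ is constant on each face of an arrangement of $O(n^2)$ lines in the $(\mu,\lambda)$-plane. For one point in each face, compute a flow $\bar x$ minimizing $\sum c_i'x_i$, and add $\sum_{i\text{ of type }\kappa}\bar x_i/a_\kappa$ to $\mathcal A_\kappa$.

Let $g$ satisfy (4.2), and put $R=\max\{a_1|g_1|,a_2|g_2|\}$.

*Case 1: $R\le\sigma/8$.* If $g_\kappa\ne0$, then $I$ contains indices of type $\kappa$ by (4.2), and $a_\kappa\le\sigma/8$. Moving one vehicle between two such indices violates no bound on $S$. By optimality, $y^*$ fills these indices in order of cost. Hence $dist(\Delta_\kappa,\mathcal A_\kappa)\le\eta_i$ for one of them, and we set $h_i=g_\kappa$ for that index. The partial sums in (4.3) belong to $\{0,a_1g_1,a_2g_2,ag\}$, so (4.3) holds.

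*Case 2: $R>\sigma/8$.* Now $g_1g_2<0$. Call an ordered pair $(i,i')$ of distinct indices in $I$ *open* if decreasing $x_i^*$ by $8R$ and increasing $x_{i'}^*$ by $8R$ respects the bounds on $x$ and on the inner $S_t$.

Suppose that $(i,i')$ and $(i',i)$ are both open, where $i$ has type 1 and $i'$ has type 2. Then $h_i=g_1$, $h_{i'}=g_2$ satisfies (4.3), because the partial sums have absolute value at most $R$ between the two indices and at most $\sigma/8$ afterwards. We assume that there is no such pair and derive a contradiction.

If $(i,i')$ is open and both indices have the same type, moving one vehicle shows that $c_i<c_{i'}$.

Next let $(i,i')$ be open with types $(1,2)$, and let $(e,e')$ be open with types $(2,1)$. Consider two moves. The first removes $|g_1|$ vehicles from $i$ and adds $|g_2|$ to $i'$. The second removes $|g_2|$ vehicles from $e$ and adds $|g_1|$ to $e'$.

Either move, applied twice, respects the bounds on $y$ and on the inner $S_t$. Indeed, between its two indices it changes $S_t$ by at most $2R$ in the permitted direction, and afterwards by at most $\sigma/4$. By convexity, the sum of the two moves also respects these bounds. This sum leaves $S_r$ unchanged, and it is nonzero because $(e,e')\ne(i',i)$. So it strictly increases the cost. With $\mu=|g_2|/|g_1|$, this says

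$$c_i-\mu c_{i'}<c_{e'}-\mu c_e .$$

Choose $\lambda$ larger than $c_i-\mu c_{i'}$ for all open pairs of types $(1,2)$, and smaller than $c_{e'}-\mu c_e$ for all open pairs of types $(2,1)$. Then

$$c_i'<c_{i'}'\quad\text{for every open pair }(i,i'). \tag{4.4}$$

Let $\bar x$ be the flow computed for this weak ordering. The network consists of the path $I$ and a root, which is incident with the arcs $x_i$, $\rho$, $S_l$ and $S_r$. It has at most $2n+2$ arcs. So the difference between the flows $\bar x$ and $x^*$ is a sum of at most $2n+2$ cycles that agree with it in sign on each arc. Every cycle passes through the root.

A cycle that uses $S_l$, $S_r$ or $\rho$ carries at most $2\sigma<16R$. Any other cycle moves flow from some $i$ to some $i'$. It can be subtracted from $\bar x$, so $c_{i'}'\le c_i'$, and by (4.4) the pair $(i,i')$ is not open. Since the cycle can be added to $x^*$, it carries less than $8R$.

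Consequently $a_\kappa\,dist(\Delta_\kappa,\mathcal A_\kappa)<32(n+1)R$ for both types. For the type with $a_\kappa|g_\kappa|=R$, this contradicts (4.2). □

We can now separate a block from the rest of the solution. The partition used in the proof adapts the geometric boxes of Hayes and Larman (1983).

**Proposition 4.2.** *For each pair $l,r$ with $r\ge l+2$, one can construct in polynomial time a list of integer programs in the variables $0\le y_I\le u_I$, all with objective $\sum_Ic_iy_i$, that has the following property. If $(l,r)$ is a block, the optimum of one of these programs differs from $y_I^*$ in at most two entries.*

**Proof.** The list contains a program for each combination of guesses, including whether the block is loose. For inner $t$ write

$$\hat S_t(y)=\hat S_l+\sum_{l<i\le t}w_iy_i+\hat\rho\,\mathbf 1_{l<j\le t}.$$

Note that a lower bound on a slack is a pair of linear inequalities.

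Suppose first that the block is loose. Define $\hat\rho=\hat S_r-\hat S_l-\sum_Iw_iy_i$, and require $\hat\rho$ and all $\hat S_t(y)$ to have slack at least $\sigma/2$. Replacing $\hat S_l,\hat S_r$ by $S_l^*,S_r^*$ changes these quantities by less than $\sigma/4$. Hence $y_I^*$ is feasible for this program, and any feasible solution can replace $y_I^*$ in (4.1). So $y_I^*$ is its optimum.

Suppose now that the block is not loose, and let $\varepsilon=1/(32(n+1))$. For each $\kappa$, cut $[0,\sum_iu_i]$ at the points $\alpha$ and $\alpha\pm(1+\varepsilon)^m$, for $\alpha\in\mathcal A_\kappa$ and $m=0,1,\dots$, treating each cut point as an interval of its own. This gives polynomially many intervals. Two integers $v,v'$ in the same interval satisfy $|v-v'|\le\varepsilon\,dist(v,\mathcal A_\kappa)$.

Guess the intervals containing $\Delta_1$ and $\Delta_2$. Since $a\Delta$ is within $\sigma$ of $\hat S_r-\hat S_l-\hat\rho$, we can also guess an interval of length $\sigma/8$ containing $a\Delta$. Using Lenstra's algorithm, find $\hat\Delta\in\mathbb Z^2$ that meets these three interval conditions. Then $g=\Delta-\hat\Delta$ satisfies (4.2). Let $h$ be given by Proposition 4.1.

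The program will depend only on the following information. Guess the support of $h$ and, for each $i$ in it, the power of two $\hat\eta_i$ with $\hat\eta_i\le\eta_i<2\hat\eta_i$. The support cuts the inner indices into at most three runs, on each of which the partial sum in (4.3) is constant. For each run, guess the power of two $\nu\ge\sigma$ such that the least $\delta_t$ on the run lies in $[\nu,2\nu)$. The program requires that

* $y_I$ has totals $\hat\Delta$;
* $y_i$ has slack at least $\hat\eta_i/2$ for each $i$ in the support;
* $\hat S_t(y)$ has slack at least $\nu/2$ on each run.

By (4.3), $|h_i|<\hat\eta_i/4$ on the support. Also, $\hat S_t(y)$ differs from

$$S_l^*+\sum_{l<i\le t}w_i(y_i+h_i)+\rho^*\mathbf 1_{l<j\le t}$$

by less than $\sigma/8+\nu/4+\sigma/8\le\nu/2$. Therefore $y_I^*-h$ is feasible for the program. Conversely, if $y_I$ is feasible for the program, then $y_I+h$ has totals $\Delta$ and can replace $y_I^*$ in (4.1). So $y_I^*-h$ is the optimum. □

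**Theorem 4.3.** *For $k=2$, a linear function can be minimized in polynomial time over the points of $\mathcal X$ that satisfy given integer bounds $y_j\le u_j$ $(j\in N)$ and $\underline s_t\le s_t\le\overline s_t$ $(t<T)$.*

**Proof.** We first solve (4.1). For increasing $r-l$ we compute a list $Y_{lr}\subset\mathbb Z^I$ with the following property: if $(l,r)$ is a block, some member of $Y_{lr}$ differs from $y_I^*$ in at most two entries. We start with $Y_{l,l+1}=\{0\}$.

Let $r\ge l+2$, and consider one program of Proposition 4.2. Enumerate all $l<m<r$, all vectors in $Y_{lm}\times Y_{mr}$, and all sets of at most six coordinates. Fix the other coordinates as in the chosen vector, and solve the program by Lenstra's algorithm. Put only the best solution found, if any, in $Y_{lr}$. Each program contributes at most one vector, so the lists and the running time are polynomial.

If $(l,r)$ is a block, it splits into two blocks. By induction, some enumerated vector differs from $y_I^*$ in at most four entries. It differs in at most six entries from the optimum of the program singled out in Proposition 4.2. That optimum is unique, so it is placed in $Y_{lr}$, as required. Finally, we recover $y^*$ by solving (4.1) with all but two coordinates fixed as in a member of $Y_{0n}$, in all possible ways. If no solution is found, (4.1) is infeasible.

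Now consider the problem in the statement. Number the arcs by nondecreasing period and let $S_i=x_1+\dots+x_i$. The demand and stock constraints become integer bounds $L_i\le S_i\le U_i$, with $S_0=0$ and $S_{|N|}=D$. A variable $y_j$ of negative cost equals $u_j$ in every optimum. We give it cost zero and raise it to $u_j$ at the end.

As in Theorem 3.4, there is then an optimum with $x$ integer and $y_j=\lceil x_j/w_j\rceil$, in which at most one arc has $x_j\ne w_jy_j$ between consecutive indices where $S_i$ is at a bound. Enumerate the ends of such a segment, the bounds attained there, and the exceptional arc $j$. Setting aside one vehicle of that arc gives an instance of (4.1), with $A=w_j$ and with $u_j$ lowered by one. If there is no exceptional arc we take $A=0$.

Feasible segments with matching ends always combine into a feasible solution. So a shortest path computation on the nodes $(i,L_i)$ and $(i,U_i)$ gives an optimum. □

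## 5. Knapsack faces of the integer lot-sizing set with three capacities

Loading the earliest vehicles first shows that the projection of $\mathcal X$ on the variables $y$ is

$$\mathcal Y=\Big\{y\in\mathbb Z_+^N:\ \sum_{\tau(j)\le t}w_jy_j\ge D_t,\ \ t=1,\dots,T\Big\}.$$

Let $\mathcal K=\{z\in\{0,1\}^n:\sum_{i=1}^n\omega_iz_i\ge\omega_0\}$ be a nonempty knapsack set with positive integer data. We store its weights in a continued fraction of $a_2/a_1$ and read them modulo $a_3$. Continued fractions were used to encode hard instances, in a different setting, by Nguyen and Pak (2022).

**Proposition 5.1.** *One can construct in polynomial time a set $\mathcal X$ with three capacities and $n+1$ periods such that $conv(\mathcal K)$ is a linear image of a face of $conv(\mathcal X)$.*

**Proof.** Let $a_3=1+(\omega_1+\dots+\omega_n)\,\omega_1\cdots\omega_n$. This number exceeds $\omega_1+\dots+\omega_n$ and is coprime to each of $\omega_1,\dots,\omega_n$. Define

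$$r_{-1}=0,\qquad r_0=1,\qquad r_i=b_ir_{i-1}-r_{i-2}\quad(1\le i\le n+2).$$

For $i\le n$ choose $b_i\in\{4,\dots,a_3+3\}$ so that $r_i\equiv\omega_i\pmod{a_3}$. This is possible because $r_{i-1}$ is invertible modulo $a_3$. Take $b_{n+1}=b_{n+2}=4$. Then $r_i\ge3r_{i-1}$, and all these numbers have polynomial length. Set $a_1=r_{n+1}$ and $a_2=r_{n+2}$.

Let $(p_{n+2},q_{n+2})=(0,-1)$, $(p_{n+1},q_{n+1})=(1,0)$, and

$$(p_i,q_i)=b_{i+2}(p_{i+1},q_{i+1})-(p_{i+2},q_{i+2})\qquad(i=n,\dots,1).$$

Downward induction gives, for $1\le i\le n$,

$$a_1p_i-a_2q_i=r_i,\qquad p_{i+1}q_i-p_iq_{i+1}=1,\qquad p_i>p_{i+1}\ge1,\qquad q_i>q_{i+1}\ge0 .$$

In particular, $p_i$ and $q_i$ are coprime, and $a_1=q_ir_{i+1}-q_{i+1}r_i$. Hence

$$a_1/q_i\ \ge\ r_{i+1}-r_i\ \ge\ 2r_i\ >\ r_1+\dots+r_i. \tag{5.1}$$

For $i\le n$ write $r_i=a_3h_i+\omega_i$ with $h_i\in\mathbb Z_+$, and let $h=h_1+\dots+h_n$.

Period $i\le n$ has demand $d_i=a_2q_i$ and two arcs, with $y_i$ vehicles of capacity $a_1$ and $y_i'$ vehicles of capacity $a_2$. Period $n+1$ has demand $a_3h+\omega_0$ and one arc, with $y_{n+1}$ vehicles of capacity $a_3$. Define $z_i=y_i/p_i$ and

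$$\varphi_i=q_iy_i+p_iy_i'-p_iq_i\quad(i\le n),\qquad\varphi_{n+1}=y_{n+1}+\sum_{i=1}^nh_iz_i-h .$$

For $i\le n$, the equation $\varphi_i=0$ holds exactly when $(y_i,y_i')$ is $(0,q_i)$ or $(p_i,0)$. In that case $z_i\in\{0,1\}$, and the capacity installed in period $i$ is $d_i+r_iz_i$.

We claim that at a point of $\mathcal X$ with $\varphi_1=\dots=\varphi_{i-1}=0$, the value $\varphi_i$ is a nonnegative integer. Integrality is clear. Suppose $i\le n$ and $\varphi_i\le-1$. Using $a_2\le a_1p_i/q_i$ and (5.1),

$$a_1y_i+a_2y_i'\le\frac{a_1}{q_i}(p_iq_i-1)=d_i+r_i-\frac{a_1}{q_i}<d_i-(r_1+\dots+r_{i-1}).$$

Then the first $i$ periods do not have enough capacity, a contradiction. For $i=n+1$, the last constraint of $\mathcal Y$ becomes

$$a_3\varphi_{n+1}+\sum_{i=1}^n\omega_iz_i\ge\omega_0. \tag{5.2}$$

This forces $\varphi_{n+1}\ge0$, because $\omega_1+\dots+\omega_n<a_3$.

By the claim, imposing $\varphi_1=0,\dots,\varphi_{n+1}=0$ in turn defines a chain of faces of $conv(\mathcal X)$. By (5.2), the points of $\mathcal X$ on the last face have $z\in\mathcal K$. Conversely, each $z\in\mathcal K$ occurs there, with $y_{n+1}=h-\sum h_iz_i\ge0$. □

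**Theorem 5.2.** *For $k=3$, linear optimization over $\mathcal X$ is NP-hard, even with nonnegative vehicle costs and no production or holding costs. Moreover, there are instances with data of length polynomial in $T$ for which every extended formulation of $conv(\mathcal X)$ has $2^{\Omega(\sqrt T)}$ inequalities.*

**Proof.** Minimizing $\sum c_iz_i$ over $\mathcal K$, with $c\in\mathbb Z_+^n$, is NP-hard (Karp, 1972). In the construction above, each $\varphi_i$ has nonnegative coefficients on the vehicle variables. It is at least $-C$ on $\mathcal X$, where $C=\max\{h,p_1q_1\}$. Let $M=4C+2\sum c_i+1$ and minimize

$$\Phi=\sum_{i=1}^{n+1}M^{n+2-i}\varphi_i+\sum_{i=1}^nc_iz_i .$$

If $\varphi_i$ is the first nonzero value at a point of $\mathcal X$, then $\varphi_i\ge1$, and

$$\Phi\ge M^{n+2-i}\Big(1-\frac C{M-1}\Big)\ge\frac M2>c_1+\dots+c_n .$$

So the minimum is attained on the face of Proposition 5.1, and it equals the knapsack optimum.

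Pokutta and Van Vyve (2013) give 0–1 knapsack polytopes in $n$ variables, with data of polynomial length, whose extended formulations need $2^{\Omega(\sqrt n)}$ inequalities. Complementing the variables puts them in the form $conv(\mathcal K)$. Passing to a face or to an affine image does not increase the number of inequalities needed. □

The hardness is weak, since dynamic programming over the stock is pseudopolynomial. It persists when all three types are available in every period: add the missing arcs, and start the chain with $\varphi_0$ equal to the number of vehicles on them.

The same threshold appears in single machine scheduling with the weighted number of tardy jobs as objective. When jobs are listed individually, this problem is polynomial for any fixed number of distinct processing times (Hermelin, Karhi, Pinedo, & Shabtay, 2021), and W[1]-hard in that number (Heeger & Hermelin, 2024). In the high-multiplicity version, the number of jobs in each class of identical jobs is encoded in binary.

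**Corollary 5.3.** *The high-multiplicity version of $1\,\|\sum w_jU_j$ is polynomial with two distinct processing times and NP-hard with three.*

**Proof.** In our notation, let class $j$ have $u_j$ jobs of length $w_j$ and due date $e_{\tau(j)}$, where $e_1<\dots<e_T$. By the earliest due date rule, all but $y_j$ jobs of each class can be on time exactly when

$$\sum_{\tau(j)\le t}w_jy_j\ \ge\sum_{\tau(j)\le t}w_ju_j-e_t\qquad(t=1,\dots,T).$$

Replacing the right-hand sides by the running maxima of their positive parts gives a set $\mathcal Y$ with bounds $y\le u$. So Theorem 4.3 applies when there are two lengths.

Conversely, given an instance from Theorem 5.2, take $u_j=D+1$ and $e_t=\sum_{\tau(j)\le t}w_ju_j-D_t$, and use the vehicle costs as job weights. These due dates are positive and increasing, and the bounds do not change the optimum. □

**Example 5.4.** For the constraint $z_1+2z_2\ge2$, Proposition 5.1 gives $r_1=8$, $r_2=79$, capacities $(308,1153,7)$ and demands $(4612,1153,86)$. The chain of faces is defined by

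$$4y_1+15y_1'=60,\qquad y_2+4y_2'=4,\qquad y_3+z_1+11z_2=12,$$

where $z_1=y_1/15$ and $z_2=y_2/4$. On the last face, the constraint $8z_1+79z_2+7y_3\ge86$ of the third period reduces to $z_1+2z_2\ge2$.

## 6. Conclusions

The tractability of the integer single node flow set with two capacities extends to the whole planning horizon, and it is lost with a third capacity.

The polynomials in Theorems 3.4 and 4.3 have high degree, and we have not tested these methods computationally. Smaller formulations, and facet-defining inequalities in the original variables, would be needed for use in branch and cut. We do not know whether the bounded set of Section 4 has a compact extended formulation. Backlogging costs, and set-up charges beyond the cost per vehicle, are not covered by our polynomial results.
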